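# A Sharp Bias–Variance Bound for SVRG with Sampled Snapshots and Preset Schedules, and a Method that Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Variants of SVRG such as SAMPLEVR estimate the snapshot gradient from a batch whose size follows a preset schedule. Small batches remove the initial error quickly, while large batches keep the iterates accurate under noise. We determine the best compromise for smooth convex components with a strongly convex average. Our results concern all methods that draw fresh samples and combine stochastic gradients and gradient differences linearly, with data-independent coefficients.

Suppose that such a method uses $T$ samples, accumulates normalised variance $V$ at its query points, and multiplies the initial error by $B$ on noiseless problems. For condition number $\kappa\ge2$ and $\ln T\ll V\ll T/\kappa$, the optimum is
$$\ln\frac1B=(1+o(1))\,V\log_2\frac{T}{\kappa V}.$$
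A new variant, WINDOWVR, attains it. Without gradient differences the optimum is only $\Theta(V)$, whatever momentum or averaging is used. For fixed $\kappa$ and variance $O(1/t)$ at every time $t$, the best decay of the initial error is $\exp(-\Theta(\ln^2t))$ with variance reduction, and is at best polynomial without it.

## Introduction

Training a model on $n$ instances usually means solving the problem in Equation 1, where the regulariser is absorbed into the functions $f_i$.

$$\min_{\omega\in\mathbb R^p}F(\omega),\qquad F(\omega)=\frac1n\sum_{i=1}^nf_i(\omega)\tag{1}$$

Stochastic gradient descent (SGD) has cheap iterations, but its noise forces a small learning rate. SVRG corrects each stochastic gradient by using a snapshot of the parameter and the full gradient at that snapshot (Johnson and Zhang 2013). A full gradient is expensive, so several variants estimate it from a sample.

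Our starting point is the paper that introduces the EUI framework and SAMPLEVR (Anonymous n.d.). It divides the SVRG update into a variance source, a variance reducer and a progressive direction, and it argues that the variance needs a lower bound as well as an upper bound. SAMPLEVR increases its batch size linearly, and is reported to reach accuracy $\zeta$ with $O(\ln^2\frac1\zeta)$ gradients. How to tune the growth of the batch is left open.

That complexity cannot hold in general. When the stochastic gradients are noisy at the optimum, the classical $\Omega(1/\zeta)$ obstruction applies, as we recall after Lemma 1. The complexity is meaningful on noiseless problems, but there SGD with a constant learning rate is already faster. The purpose of a growing batch is to serve both cases with one schedule. We therefore ask how fast a preset schedule can remove the initial error for a given amount of variance along the run, and how much the variance reducer contributes.

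We answer both questions for *linear methods*, which use fresh samples and data-independent coefficients. Throughout, the components are smooth and convex, and $F$ is strongly convex. Our contributions are as follows:

- We prove a lower bound on the variance accumulated by every linear method, with arbitrary memory and randomisation. For $\ln T\ll V\ll T/\kappa$ it gives $\ln(1/B)\le(1+o(1))V\log_2\frac T{\kappa V}$.
- We construct WINDOWVR, which attains this bound with its leading constant in every dimension.
- We prove $\ln(1/B)=O(V+\ln T)$ for linear methods without a variance reducer. In the same regime, the reducer is therefore worth a factor $\Theta(\ln\frac T{\kappa V})$ in the exponent.
- For fixed $\kappa$ and the variance $O(t^{-1/2})$ of a linearly growing batch, the best noiseless complexity of a linear method is $\Theta((\ln\frac1\zeta/\ln\ln\frac1\zeta)^2)$.

We first discuss earlier work. We then define the framework and state the lower bounds, present WINDOWVR, and compare the resulting rates. All proofs are in the support materials at the end.

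## Related work

Sampled snapshots are used in Streaming SVRG (Frostig et al. 2015), batching SVRG (Babanezhad et al. 2015), CHEAPSVRG (Shah et al. 2016) and SCSG (Lei and Jordan 2017). The lower bound in the SAMPLEVR paper concerns the distance from the snapshot and is expressed through the realised updates. It does not limit the rate of convergence.

Streaming SVRG is the closest upper bound. Without knowing the ratio of initial error to noise, it combines a statistical error of order $1/T$ at the ends of stages with an initial-error factor $2^{-\Omega((\log T/\log\log T)^2)}$. We obtain $\exp(-\Omega(\ln^2T))$ with variance $O(1/t)$ at every query point, and prove that no linear method does better. Frostig et al. also match the problem-dependent constant of the empirical risk minimiser under further assumptions, which we do not attempt. With exact full gradients, Hannah et al. (2018) show that long epochs give SVRG a logarithmic speedup. Our method uses that idea too.

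For methods without a reducer, Aybat et al. (2019) obtain an initial-error factor $O(t^{-\theta})$ for any fixed $\theta\ge2$, with a variance constant proportional to $\theta$. If $T$ is known and only the output matters, an exponentially small initial error is compatible with variance $O(1/T)$ (Aybat et al. 2019; Stich 2019). Those schedules keep their iterates noisy for much of the run, which is the cost that we measure.

Vaswani, Dubois-Taine, and Babanezhad (2022) show that polynomially decaying learning rates do not give this noise-adaptive rate. Trade-offs between speed and noise amplification have been studied for momentum methods with constant parameters (Van Scoy and Lessard 2021; Mohammadi, Razaviyayn, and Jovanović 2022). Our lower bounds allow time-varying coefficients, unbounded memory and variance reduction. The model follows the oblivious linear algorithms of Arjevani and Shamir (2016), and the accumulated variance corresponds to the cost of observations of Lai and Robbins (1979).

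## Lower bounds on the variance in a general framework

### Framework

**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *$F$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.*

A *problem* is a sum that satisfies these assumptions, for any $n$ and $p$, together with a starting point $\tilde\omega_0$. Let $\omega_*$ be its minimiser. The loss residual and the noise level are
$$\Delta(\omega)=F(\omega)-F(\omega_*),\qquad \nu=\frac1{2\mu n}\sum_{i=1}^n\|\nabla f_i(\omega_*)\|^2 .$$
A problem is *noiseless* if $\nu=0$. Its components may still differ from each other.

**Algorithm 1** A linear method with budget $T$

**Require:** a schedule, consisting of the type of each call and real coefficients $c_{tj},c'_{tj}$.

1. **For** $t=1,\dots,T$:
   - Set $x_t=\tilde\omega_0-\sum_{j<t}c_{tj}g_j$ and $y_t=\tilde\omega_0-\sum_{j<t}c'_{tj}g_j$.
   - Draw $i_t$ uniformly from $\{1,\dots,n\}$, independently of the past.
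   - For a **source call**, set $g_t=\nabla f_{i_t}(x_t)$.
   - For a **reducer call**, set $g_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(y_t)$.
2. **Return** $x_{T+1}=\tilde\omega_0-\sum_{j\le T}c_{T+1,j}g_j$.

The schedule may depend on $T$, $\mu$ and $L$, and it may be random. It is otherwise independent of the problem and of the sampled indices. We call $x_t$ the query point. A call costs at most two gradients.

SAMPLEVR is a linear method. Its progressive direction is a mean of source calls, each inner iteration is a reducer call, and its choice of the next snapshot is part of a random schedule. The same holds for Streaming SVRG. The framework also allows preset momentum, arbitrary averaging, and reuse of earlier gradient values. SGD and its momentum variants use only source calls. Full passes, deliberate reuse of an index, and data-dependent rules such as clipping are outside the framework.

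We measure a method by two numbers.

- The **bias factor** $B$ is the least number such that $\mathbb E\Delta(x_{T+1})\le B\,\Delta(\tilde\omega_0)$ on all noiseless problems.
- The **accumulated variance** $V$ is the least number such that $\sum_{t=1}^{T+1}\mathbb E\Delta(x_t)\le V\nu$ on all problems with $\tilde\omega_0=\omega_*$.

Thus $V\nu$ bounds the total loss along the run that is caused by noise alone. A convergence guarantee of the usual form
$$\mathbb E\Delta(x_t)\le B_t\,\Delta(\tilde\omega_0)+V_t\,\nu\quad\text{for all }t\text{ and all problems}\tag{2}$$
implies $B\le B_{T+1}$ and $V\le\sum_{t\le T+1}V_t$. The bounds below therefore restrict every such guarantee.

### The lower bounds

Normalise $\mu=1$, and put $q=\lfloor\kappa\rfloor$ and $\tau=q-1\ge\kappa/3$. Two problems on the real line suffice for the main bound. Both have $F(x)=x^2/2$.

- **Problem A** has components $x^2/2+x$ and $x^2/2-x$, and starts at $0$.
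- **Problem M** has one component $qx^2/2$ and $q-1$ zero components, and starts at $1$.

Repeating the components makes $n$ arbitrarily large without changing the argument. For a deterministic schedule, let $v_t=\mathbb Ex_t^2$ on Problem A and $b_t=\mathbb Ex_t^2$ on Problem M. Then $V\ge\sum_tv_t$ and $B\ge b_{T+1}$.

**Lemma 1.** *For a deterministic schedule and each $t\le T+1$, there are real weights such that*
$$w_{t0}+\sum_jw_{tj}=1,\qquad v_t=\sum_jw_{tj}^2,\qquad b_t\ge w_{t0}^2+\tau\sum_jw_{tj}^2b_j,\tag{3}$$
*where the sums run over the source calls $j<t$. In particular, $b_t>0$.*

If Problem A is started at $1$ instead, the proof gives $\mathbb Ex_{T+1}^2=w_{T+1,0}^2+\sum_jw_{T+1,j}^2\ge1/(T+1)$. Hence no linear method has polylogarithmic complexity on all noisy problems.

Equation 3 shows the conflict. A small variance needs weight on many source calls. A small bias needs weight on calls that were themselves made at points of small bias. The next theorem quantifies this.

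**Theorem 1.** *For every linear method with budget $T\ge1$ and finite $V$, and every $\delta\in(0,1)$,*
$$\ln\frac1B\le2\ln\frac1\delta+S\ln\left(1+\frac{3T}{\delta^2\kappa S}\right),\qquad S=1+\frac{\log_2T}2+\frac V{(1-\delta)^2\ln2}.$$

The proof counts only source calls and only the variance at their query points. Making the inner loop longer, or even free, does not avoid the bound. Without reducer calls the restriction is stronger.

**Theorem 2.** *Every linear method with budget $T$ that makes only source calls satisfies*
$$\ln\frac1B\le92V+\ln(T+1)+11 .$$

This proof uses only Problem A and deterministic quadratics, so it also applies in the model of bounded additive noise. Suppose that Equation 2 holds with $B_t=O(t^{-\theta})$, and with $V_t\le c/t$ for large $t$. Then $\theta\le92c+1$. A variance constant that grows linearly with the exponent, as in Aybat et al. (2019), is thus unavoidable at the query points of these methods.

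## WINDOWVR: a method that attains the bound

Algorithm 2 changes SAMPLEVR in two ways. First, the epoch size $m$ grows with the batch size, and the inner loop uses decreasing learning rates with a weighted mean, as in Lacoste-Julien, Schmidt, and Bach (2012) and Stich (2019). This gives a contraction factor $O(\kappa/m)$.

Second, the progressive direction averages a window of recent batches, which were drawn at different snapshots. The variance reducer is evaluated at a random point of the same window. Several snapshots are also kept by $k$-SVRG (Raj and Stich 2018). Here the window lowers the accumulated variance per contraction from about $1$ to about $\ln2$, which is the constant in Theorem 1.

**Algorithm 2** WINDOWVR

**Require:** $\tilde\omega_0$, an integer $J\ge2$, and epoch sizes $m_0,m_1,\dots,m_K$.

1. Set $\tilde\omega=\tilde\omega_0$. Make $J^2m_0$ source calls at $\tilde\omega$. These form round $0$.
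2. **For** rounds $r=1,\dots,K$ and, within each round, epochs $j=0,\dots,J-1$:
   - The window consists of the source calls of round $r-1$ and those made so far in round $r$. Let $\dot g$ be the mean of their answers.
   - Set $\omega_0=\tilde\omega$. **For** $s=0,\dots,m_r-1$, let $z$ be the query point of a uniformly random call in the window, draw a fresh index $i$, and set
   $$\gamma_s=\nabla f_i(\omega_s)-\nabla f_i(z)+\dot g,\qquad\omega_{s+1}=\omega_s-\frac{2\gamma_s}{\mu(s+8\kappa)}.$$
   - Let $\tilde\omega=\tilde\omega_{r,j}$ be the mean of $\omega_0,\dots,\omega_{m_r-1}$ with weights proportional to $s+8\kappa-1$.
   - Make $Jm_r$ source calls at $\tilde\omega$.
3. **Return** $\tilde\omega$.

WINDOWVR is a linear method. It stores $O(J)$ vectors and needs neither $\nu$ nor $\Delta(\tilde\omega_0)$. The window in epoch $(r,j)$ has size $N_{r,j}=J^2m_{r-1}+jJm_r$.

**Theorem 3.** *Let $m_0\ge1024\kappa$ and $m_{r-1}\le m_r\le2m_{r-1}$, and put $\rho_r=8\sqrt{\kappa/m_r}$. Under Assumptions 1 and 2,*
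$$\sqrt{\mathbb E\Delta(\tilde\omega_{r,j})}\le\rho_1\cdots\rho_r\sqrt{\Delta(\tilde\omega_0)}+(1+10\rho_0)\sqrt{\nu/N_{r,j}} .$$

Let $B^*(T,V)$ be the infimum of the bias factor over linear methods with budget at most $T$ and accumulated variance at most $V$. Let $B^*_0(T,V)$ be the same infimum over methods without reducer calls.

**Theorem 4.** *Let $T\to\infty$. Let $V$ and $\kappa\ge2$ depend on $T$ so that $V/\ln T\to\infty$ and $T/(\kappa V)\to\infty$. Then*
$$\ln\frac1{B^*(T,V)}=(1+o(1))\,V\log_2\frac T{\kappa V},\qquad\ln\frac1{B^*_0(T,V)}=\Theta(V).$$
*The first rate is attained by WINDOWVR, and the second by SGD with a constant learning rate.*

## Performance comparison

Our comparison is theoretical. We consider schedules that run indefinitely and satisfy Equation 2 at every query point.

**Table 1:** The largest possible $\ln(1/B_t)$ for a given variance profile. The constants depend on $\kappa$ and on the profile.

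| Variance $V_t$ | Without a reducer | With a reducer | Epoch sizes of WINDOWVR |
|---|---|---|---|
| $O(1/t)$ | $O(\ln t)$ | $\Theta(\ln^2t)$ | $m_r=2^rm_0$ |
| $O(1/(\sqrt t\ln t))$ | $O(\sqrt t/\ln t)$ | $\Theta(\sqrt t)$ | $m_r=m_0+\lceil r\ln^2(r+1)\rceil$ |
| $O(t^{-\alpha})$, $0<\alpha<1$ | $O(t^{1-\alpha})$ | $\Theta(t^{1-\alpha}\ln t)$ | $m_r=m_0+\lceil r^{\alpha/(1-\alpha)}\rceil$ |

**Theorem 5.** *Fix $\kappa\ge2$. Every linear method that satisfies Equation 2 with a variance profile in Table 1 obeys the corresponding upper bound on $\ln(1/B_t)$. WINDOWVR, with $J=2$ and a large enough constant $m_0$, attains the third column with that profile. Moreover, $\ln(1/B_t)=\Omega(\sqrt t)$ forces $\sum_{t\le T}V_t=\Omega(\sqrt T/\ln T)$ for every linear method.*

This shows how far the trade-off proposed with SAMPLEVR can be improved. A linearly growing batch has size of order $\sqrt t$ at time $t$, which corresponds to $\alpha=1/2$. At that variance, the best noiseless gradient complexity for relative accuracy $\zeta$ is
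$$\Theta\left(\frac{\ln^2(1/\zeta)}{(\ln\ln(1/\zeta))^2}\right).$$
Alternatively, one can keep the noiseless complexity $O(\ln^2\frac1\zeta)$ and reduce the accumulated variance from order $\sqrt T$ to order $\sqrt T/\ln T$, but no further.

## Conclusion

For linear methods with preset schedules and fresh samples, we have determined the trade-off between the decay of the initial error and the accumulated variance. The leading constant is exact when $\ln T\ll V\ll T/\kappa$. The variance reducer contributes a logarithmic factor to the exponent, and WINDOWVR obtains all of it. Any further gain must come from outside the framework, for example from revisiting instances or from adapting the schedule to the observed gradients.

## References

Anonymous. n.d. Analysis of the variance reduction in SVRG and a new acceleration method. Manuscript.

Arjevani, Y., and Shamir, O. 2016. Dimension-free iteration complexity of finite sum optimization problems. In Advances in Neural Information Processing Systems.

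Aybat, N. S.; Fallah, A.; Gürbüzbalaban, M.; and Ozdaglar, A. 2019. A universally optimal multistage accelerated stochastic gradient method. arXiv:1901.08022.

Babanezhad, R.; Ahmed, M. O.; Virani, A.; Schmidt, M.; Konečný, J.; and Sallinen, S. 2015. Stop wasting my gradients: Practical SVRG. arXiv:1511.01942.

Frostig, R.; Ge, R.; Kakade, S. M.; and Sidford, A. 2015. Competing with the empirical risk minimizer in a single pass. In Conference on Learning Theory. arXiv:1412.6606.

Hannah, R.; Liu, Y.; O'Connor, D.; and Yin, W. 2018. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In Advances in Neural Information Processing Systems.

Lacoste-Julien, S.; Schmidt, M.; and Bach, F. 2012. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

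Lai, T. L., and Robbins, H. 1979. Adaptive design and stochastic approximation. Annals of Statistics 7(6).

Lei, L., and Jordan, M. I. 2017. Less than a single pass: Stochastically controlled stochastic gradient. arXiv:1609.03261.

Mohammadi, H.; Razaviyayn, M.; and Jovanović, M. R. 2022. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv preprint.

Raj, A., and Stich, S. U. 2018. k-SVRG: Variance reduction for large scale optimization. arXiv:1805.00982.

Sadov, S. 2016. Lower bound for cyclic sums of Diananda type. Archiv der Mathematik 106.

Shah, V.; Asteris, M.; Kyrillidis, A.; and Sanghavi, S. 2016. Trading-off variance and complexity in stochastic gradient descent. arXiv:1603.06861.

Stich, S. U. 2019. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

Van Scoy, B., and Lessard, L. 2021. The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059.

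Vaswani, S.; Dubois-Taine, B.; and Babanezhad, R. 2022. Towards noise-adaptive, problem-adaptive (accelerated) SGD. In International Conference on Machine Learning. arXiv:2110.11442.

## Support materials

Dividing the components by $\mu$ and multiplying the coefficients by $\mu$ leaves the iterates, $B$ and $V$ unchanged. We therefore take $\mu=1$ in the lower bounds.

### Proof of Lemma 1

Write $g_t=x_t+\xi_t$ for a source call and $g_t=x_t-y_t+\xi_t$ for a reducer call. Substituting into Algorithm 1 gives
$$x_t=w_{t0}\tilde\omega_0-\sum_{1\le j<t}w_{tj}\xi_j,$$
where the weights depend only on the schedule. This is an algebraic identity in $\tilde\omega_0,\xi_1,\xi_2,\dots$.

Take $\tilde\omega_0=1$, with $\xi_j=-1$ for source calls and $\xi_j=0$ for reducer calls. By induction all $g_j$ vanish and all points equal $1$. This proves the first relation in Equation 3.

On Problem A, the $\xi_j$ are independent signs for source calls and zero for reducer calls. This proves the second relation.

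On Problem M, let $h_j$ be the sampled curvature, which has mean $1$ and variance $\tau$. Then $\xi_j$ equals $(h_j-1)x_j$ or $(h_j-1)(x_j-y_j)$. These are martingale differences, and $\mathbb E\xi_j^2=\tau b_j$ for a source call. Dropping the reducer terms from $\mathbb Ex_t^2$ proves the third relation. The weights in Equation 3 are not all zero, so $b_t>0$ by induction. ∎

### A counting lemma

We will sort the source calls into levels according to their bias. The next lemma shows that each level costs $\ln2$, in whatever order the levels are visited. The same constant appears in a lower bound for cyclic sums of Diananda type (Sadov 2016).

**Lemma 2.** *Let $P>0$, and let $\ell_1,\dots,\ell_N\in\{1,\dots,K\}$ include the value $K$. Put $M_0(t)=P+t$, and $M_s(t)=\#\{j\le t:\ell_j\ge s\}$ for $1\le s\le K$. If $M_{\ell_t-1}(t-1)>0$ for all $t$, then*
$$\sum_{t=1}^N\frac1{M_{\ell_t-1}(t-1)}\ge K\ln2-\tfrac12\ln P .$$

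*Proof.* Let $M=(M_0,\dots,M_K)$ be nonnegative and nonincreasing. Call $z=(z_0,\dots,z_K)\ge0$ feasible for $M$ if $z_0=0$, all $D_s=M_s+z_s$ are positive, and $D_K\ge1$. Define
$$\Phi(M)=\inf_{z\text{ feasible}}\ \sum_{s=1}^K\ln\left(1+\frac{z_s}{D_{s-1}}\right).$$
Taking $z=0$ gives $\Phi(M(N))=0$. For $M(0)=(P,0,\dots,0)$, the inequality $\ln(1+y)\ge\ln2+\frac12\ln y$ telescopes to $\Phi(M(0))\ge K\ln2-\frac12\ln P$.

It remains to bound one step. Put $M=M(t-1)$, $M'=M(t)$ and $\ell=\ell_t$. Then $M'_s=M_s+1$ for $s\le\ell$, and $M'_s=M_s$ otherwise. Let $\theta=M_{\ell-1}/(M_{\ell-1}+1)>0$. Given $z'$ feasible for $M'$, with $D'=M'+z'$, set
$$z_s=\theta z'_s\ \ (s<\ell),\qquad z_\ell=z'_\ell+1,\qquad z_s=z'_s\ \ (s>\ell).$$
For $s<\ell$ we have $M_s\ge M_{\ell-1}$. Hence $M_s\ge\theta M'_s$ and $D_s\ge\theta D'_s$. For $s\ge\ell$ we have $D_s=D'_s$. So $z$ is feasible for $M$, and no term with $s\ne\ell$ is larger for $z$ than for $z'$.

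Since $D_{\ell-1}+1\le D'_{\ell-1}$, the remaining term satisfies
$$\frac{D_{\ell-1}+z_\ell}{D_{\ell-1}}\le\frac1\theta\cdot\frac{D'_{\ell-1}+z'_\ell}{D'_{\ell-1}} .$$
Therefore $\Phi(M)\le\Phi(M')+\ln(1/\theta)\le\Phi(M')+1/M_{\ell-1}$. Summing over $t$ proves the lemma. ∎

### Proof of Theorem 1

First let the schedule be deterministic. Let $\mathcal S$ be the set of source calls, and put $u_t=1/b_t$.

*Levels.* Define thresholds by
$$I_0=0,\qquad I_{s+1}=\frac1{\delta^2}\Big(1+\frac1\tau\sum_{j\in\mathcal S:\,u_j<I_s}u_j\Big).$$
They are nondecreasing by induction. Suppose that $u_t\ge I_{s+1}$. Equation 3 and the Cauchy–Schwarz inequality give
$$\Big(w_{t0}+\sum_{j\in\mathcal S:\,j<t,\ u_j<I_s}w_{tj}\Big)^2\le b_t\,\delta^2I_{s+1}\le\delta^2 .$$
The other weights therefore sum to at least $1-\delta$. Let $A(t,s)$ be the number of source calls $j<t$ with $u_j\ge I_s$. A second use of Cauchy–Schwarz shows that
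$$u_t\ge I_{s+1}\quad\Longrightarrow\quad A(t,s)\ge1\ \text{ and }\ v_t\ge\frac{(1-\delta)^2}{A(t,s)} .\tag{4}$$
The *level* of $t$ is the largest $s$ with $u_t\ge I_s$. By Equation 4 and induction, it exists and is at most $t-1$. Let $H$ be the level of the output $T+1$.

*The gain from $H$ levels.* Let $n_s$ be the number of source calls of level $s$. We have $I_1=\delta^{-2}$, and for $s\ge1$,
$$I_{s+1}-I_s=\frac1{\delta^2\tau}\sum_{j\in\mathcal S:\,I_{s-1}\le u_j<I_s}u_j\le\frac{n_{s-1}}{\delta^2\tau}I_s .$$
Put $\psi(y)=y\ln(1+3T/(\delta^2\kappa y))$ and $\psi(0)=0$. This function is increasing and concave. Using $u_{T+1}<I_{H+1}$, $\sum_sn_s\le T$, $\tau\ge\kappa/3$ and concavity of the logarithm, we obtain
$$\ln u_{T+1}\le2\ln\frac1\delta+\sum_{s=0}^{H-1}\ln\Big(1+\frac{n_s}{\delta^2\tau}\Big)\le2\ln\frac1\delta+\psi(H).\tag{5}$$

*The cost of $H$ levels.* Suppose that $H\ge2$, and put $K=H-1$. By Equation 4, some source call has level at least $K$. List the source calls of positive level in time order, cap their levels at $K$, and use Lemma 2 with $P=T$.

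For a listed call $t$ with capped level $\ell$, Equation 4 applies with $s=\ell-1$. The number $A(t,\ell-1)$ is positive and is at most the corresponding denominator in Lemma 2. Hence $\sum_tv_t\ge(1-\delta)^2(K\ln2-\frac12\ln T)$, that is,
$$H\le1+\frac{\log_2T}2+\frac{\sum_tv_t}{(1-\delta)^2\ln2}.\tag{6}$$
This also holds when $H\le1$. Equations 5 and 6 prove the deterministic case.

*Random schedules.* Condition on the schedule and substitute Equation 6 into Equation 5. We have $B\ge\mathbb Eb_{T+1}$ and $V\ge\mathbb E\sum_tv_t$. Jensen's inequality gives $\ln(1/B)\le\mathbb E\ln u_{T+1}$. Since $\psi$ is concave and increasing, this is at most $2\ln(1/\delta)+\psi(S)$. ∎

### Proof of Theorem 2

We use a matrix form of Carleman's resolvent inequality, followed by an argument in the manner of Hadamard's three-circles theorem.

Let $Z$ be a strictly lower triangular complex $N\times N$ matrix, and let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $I+Z$. Their product is $1$, and their squares sum to $N+\|Z\|_F^2$. Since $y\le e^{y-1}$,
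$$\|(I+Z)^{-1}\|^2=\prod_{i<N}\sigma_i^2\le\exp(1+\|Z\|_F^2).\tag{7}$$

Fix the schedule and put $N=T+1$. Let $C=(c_{tj})$ be its strictly lower triangular $N\times N$ coefficient matrix. The matrix $W=(I+C)^{-1}C$ is also strictly lower triangular. On Problem A the vector of iterates is $-W\xi$, so $v:=\sum_tv_t=\|W\|_F^2$.

Now run the method from $1$ on the single component $hx^2/2$. The output is a real polynomial $\pi(h)$, namely the last entry of $(I+hC)^{-1}\mathbf 1$, and $\pi(0)=1$. For $h\in[1,2]$ this is a noiseless problem whose loss is multiplied by $\pi(h)^2$. We have
$$(I+hC)^{-1}=(I+(h-1)W)^{-1}(I-W),\qquad\|(I-W)\mathbf 1\|^2\le N(1+\sqrt v)^2\le2Ne^v .$$
By Equation 7, for every complex $h$,
$$|\pi(h)|^2\le2N\exp\big(1+(1+|h-1|^2)v\big).\tag{8}$$

Substitute $h(z)=\frac32+\frac14(z+z^{-1})$, and write $\pi(h(z))=\sum_{k\in\mathbb Z}a_kz^k$. The sum is finite, and $a_{-k}=a_k$ is real. Put $Q(r)=\sum_ka_k^2r^{2k}$, which is the mean of $|\pi(h(z))|^2$ on $|z|=r$. In particular, $Q(1)$ is the mean of $\pi(h)^2$ under a fixed distribution on $[1,2]$.

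Let $z_0=3+2\sqrt2$. Then $h(-z_0)=0$ and $z_0^2<34$. Cauchy–Schwarz gives
$$1\le\Big(2\sum_{k\ge0}|a_k|z_0^k\Big)^2\le\frac{4Q(6)}{1-34/36}=72\,Q(6),\qquad Q(6)^2\le Q(1)Q(36).$$
On $|z|=36$ we have $|h-1|^2\le91$, so Equation 8 gives $Q(36)\le2Ne^{1+92v}$. Therefore
$$\ln\frac1{Q(1)}\le92v+\ln N+\ln(2e\cdot72^2)\le92v+\ln N+11 .$$
Finally, average over the schedule. Since $B\ge\mathbb EQ(1)$ and $V\ge\mathbb Ev$, Jensen's inequality completes the proof. ∎

### One epoch of WINDOWVR

**Lemma 3.** *Consider an epoch of size $m$ whose window has query points $z_1,\dots,z_N$, where $64\kappa\le m\le N$. Put $a=\max_j\mathbb E\Delta(z_j)$ and $\rho=8\sqrt{\kappa/m}$. The new snapshot $\bar\omega$ satisfies*
$$\sqrt{\mathbb E\Delta(\bar\omega)}\le\rho\sqrt a+(1+\rho)\sqrt{\nu/N},$$
*and the inner iterates satisfy*
$$\frac1m\sum_{s<m}\mathbb E\Delta(\omega_s)\le24\Big(a+\frac\nu N\Big),\qquad\max_{s<m}\mathbb E\Delta(\omega_s)\le80\kappa\Big(a+\frac\nu N\Big).$$

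*Proof.* Assumption 1 gives the standard inequality
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\big(F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big).\tag{9}$$

*The error of the progressive direction.* Put $d=\dot g-\frac1N\sum_j\nabla F(z_j)$ and $\varepsilon=\mathbb E\|d\|^2/(2\mu)$. The vector $d$ is a mean of $N$ martingale differences. By Equation 9 with $y=\omega_*$, each answer in the window has root mean square at most $\sqrt{2\mu\nu}+\sqrt{2La}$. Hence
$$\sqrt\varepsilon\le\frac{\sqrt\nu+\sqrt{\kappa a}}{\sqrt N}\le\sqrt{\nu/N}+\frac\rho8\sqrt a .\tag{10}$$
In particular, $Y:=a+\varepsilon\le2(a+\nu/N)$.

*The objective of the inner loop.* Condition on the history before the epoch. Then $\gamma_s$ is an unbiased gradient of $G(x)=F(x)+\langle d,x\rangle$. Let $\hat x$ minimise $G$, and put $\Gamma(x)=G(x)-G(\hat x)$.

Since $\nabla F(\hat x)=-d$, strong convexity gives $\Delta(\hat x)\le\|d\|^2/(2\mu)$. It also gives $\|x-\hat x\|^2\le2\Gamma(x)/\mu$. Therefore
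$$\Delta(x)=\Gamma(x)+\Delta(\hat x)-\langle d,x-\hat x\rangle\le\Big(\sqrt{\Gamma(x)}+\frac{\|d\|}{\sqrt{2\mu}}\Big)^2 .\tag{11}$$

*The inner iterations.* Write $\gamma_s=\nabla f_i(\omega_s)-\nabla f_i(\hat x)+\chi$, where $\chi=\nabla f_i(\hat x)-\nabla f_i(z)+\dot g$. The conditional mean of $\chi$ is $\nabla G(\hat x)=0$, so $\chi$ is the centred version of $\nabla f_i(\hat x)-\nabla f_i(z)$. Comparing both gradients with $\nabla f_i(\omega_*)$ and using Equation 9 gives $\sigma^2:=\mathbb E\|\chi\|^2\le4LY$.

Put $R_s=\mathbb E\|\omega_s-\hat x\|^2$ and $\Gamma_s=\mathbb E\Gamma(\omega_s)$. Equation 9 gives $\mathbb E\|\gamma_s\|^2\le4L\Gamma_s+2\sigma^2$. Strong convexity gives $\mathbb E\langle\gamma_s,\omega_s-\hat x\rangle\ge\Gamma_s+\mu R_s/2$. Thus a step with learning rate $\eta\le1/(4L)$ satisfies
$$R_{s+1}\le(1-\eta\mu)R_s-\eta\Gamma_s+2\eta^2\sigma^2 .\tag{12}$$
Our learning rate is $2/(\mu\lambda_s)\le1/(4L)$, where $\lambda_s=s+8\kappa$. Rearranging gives
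$$(\lambda_s-1)\Gamma_s\le\frac\mu2\big[(\lambda_s-1)(\lambda_s-2)R_s-\lambda_s(\lambda_s-1)R_{s+1}\big]+16\kappa Y .$$
The point $\omega_0$ belongs to the window, so $\mu R_0\le4\mathbb E\Delta(\omega_0)+4\mathbb E\Delta(\hat x)\le4Y$. Telescoping yields
$$\sum_{s<m'}(\lambda_s-1)\Gamma_s\le16\kappa Y(8\kappa+m')\qquad(1\le m'\le m).\tag{13}$$

*The three bounds.* We have $\sum_{s<m}(\lambda_s-1)\ge m(8\kappa+m)/2$. By convexity, $\mathbb E\Gamma(\bar\omega)\le32\kappa Y/m=\rho^2Y/2$. Equation 11 and Minkowski's inequality give
$$\sqrt{\mathbb E\Delta(\bar\omega)}\le\frac\rho{\sqrt2}\sqrt a+(1+\rho)\sqrt\varepsilon .$$
The first bound follows from Equation 10, because $\rho\le1$ and $1/\sqrt2+1/4<1$.

Equation 13 with $m'=m$ gives $\sum_{s<m}\Gamma_s\le5Ym$. With $m'=s+1$ it gives $\Gamma_s\le19\kappa Y$, because $\lambda_s\ge16$. Equation 11 gives $\mathbb E\Delta(\omega_s)\le2\Gamma_s+2Y$. These prove the other two bounds. ∎

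### Proof of Theorem 3

Put $\beta=1+10\rho_0$, and note that $\rho_r\le\rho_0\le1/4$. We use induction over the epochs. Lemma 3 applies to epoch $(r,j)$, because $m_r\le2m_{r-1}\le N_{r,j}$.

Each point of its window is either $\tilde\omega_0$, when $r=1$, or an earlier snapshot $\tilde\omega_{r',j'}$ with $r'\in\{r-1,r\}$. In the second case,
$$N_{r,j}\le3J^2m_{r-1}\le6J^2m_{r'-1}\le6N_{r',j'} .$$
The induction hypothesis therefore gives
$$\sqrt a\le\rho_1\cdots\rho_{r-1}\sqrt{\Delta(\tilde\omega_0)}+\beta\sqrt{6\nu/N_{r,j}} .\tag{14}$$
Substitute this into Lemma 3. The initial-error term gains the factor $\rho_r$. The coefficient of $\sqrt{\nu/N_{r,j}}$ is at most $1+\rho_0(1+\sqrt6\,\beta)$, which is at most $\beta$ because $\beta\le3.5$. ∎

### Proof of Theorem 4

Put $X=T/(\kappa V)$.

*The limit for all linear methods.* Fix $\delta$ in Theorem 1, whose bound increases with $T$ and $V$. Then $S=(1+o(1))V/((1-\delta)^2\ln2)$, and the logarithm that multiplies $S$ is $(1+o(1))\ln X$. Letting $\delta\to0$ after $T\to\infty$ gives $\ln(1/B^*)\le(1+o(1))V\log_2X$.

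*Attainment.* Fix $J$, and run WINDOWVR with
$$K=\left\lfloor\frac V{\ln2+50/J}\right\rfloor,\qquad m_r=m=\left\lfloor\frac T{(K+1)J(J+1)}\right\rfloor .$$
It makes at most $T$ calls. Also $m/\kappa=\Theta(X)\to\infty$, so Theorem 3 applies for large $T$, with $\beta=1+o(1)$.

Suppose that $\tilde\omega_0=\omega_*$. Then $\mathbb E\Delta(\tilde\omega_{r,j})\le\beta^2\nu/(Jm(J+j))$, and $a\le\beta^2\nu/(J^2m)$ in every epoch. The contributions to the accumulated variance are as follows.

- Round $0$ contributes nothing.
- The source calls of each later round contribute at most $\beta^2\sum_{j=0}^{J-1}\frac1{J+j}\le\beta^2(\ln2+1/J)$.
- By Lemma 3, the reducer calls of each round contribute at most $Jm\cdot48\beta^2/(J^2m)=48\beta^2/J$.
- The output contributes at most $1$.

The total is at most $K\beta^2(\ln2+49/J)+1$, which is at most $V$ for large $T$. On noiseless problems, Theorem 3 gives $B\le(64\kappa/m)^K$. Hence
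$$\ln\frac1B\ge(1-o(1))\frac{V\ln X}{\ln2+50/J}.$$
Letting $J\to\infty$ after $T\to\infty$ proves the first formula.

*Methods without a reducer.* Theorem 2 gives $\ln(1/B_0^*)\le(92+o(1))V$. Conversely, run SGD with $\eta=V/(4\mu(T+1))$, which is at most $1/(4L)$ for large $T$. The derivation of Equation 12 applies with $G=F$, $\hat x=\omega_*$ and $\sigma^2=2\mu\nu$.

When the start is $\omega_*$, summing Equation 12 over $T+1$ steps gives $\sum_{t\le T+1}\mathbb E\Delta(x_t)\le4\eta\mu(T+1)\nu=V\nu$. When $\nu=0$, it gives $B\le\kappa(1-\eta\mu)^T$. Since $\ln\kappa\le\ln T=o(V)$, we obtain $\ln(1/B)\ge(\frac14-o(1))V$. ∎

### Proof of Theorem 5

Stop the method after $T$ calls and return its next query point. Then $B\le B_{T+1}$ and $V\le\sum_{t\le T+1}V_t$. Theorem 1 with $\delta=1/2$ gives
$$\ln\frac1{B_{T+1}}=O\Big(\Big(\ln T+\sum_{t\le T+1}V_t\Big)\ln T\Big).$$
For methods without a reducer, Theorem 2 gives the same bound without the last factor $\ln T$. The three profiles in Table 1 have sums $O(\ln T)$, $O(\sqrt T/\ln T)$ and $O(T^{1-\alpha})$. This proves the upper bounds in the table and the last assertion of the theorem.

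For attainment, each listed sequence satisfies the hypotheses of Theorem 3 once $m_0$ is large enough. A call in round $r\ge1$ has time index $t=\Theta(m_0+\dots+m_r)$. By Theorem 3, Equation 14 and the last bound of Lemma 3, its query point satisfies Equation 2 with
$$V_t=O(1/m_r),\qquad\ln\frac1{B_t}\ge\sum_{k=1}^{r-1}\ln\frac{m_k}{64\kappa}-O(1).$$
The three sequences give the following.

- For the first, $m_r=\Theta(t)$, and the sum is $\Theta(r^2)=\Theta(\ln^2t)$.
- For the second, $t=\Theta(r^2\ln^2r)$. So $m_r=\Theta(\sqrt t\ln t)$, and the sum is $\Theta(r\ln r)=\Theta(\sqrt t)$.
- For the third, $r=\Theta(t^{1-\alpha})$. So $m_r=\Theta(t^\alpha)$, and the sum is $\Theta(t^{1-\alpha}\ln t)$.

These are the entries of Table 1. ∎
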